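\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vr{\mathbf}
\def\Remp{R_{\mathrm{emp}}}
\def\E{\mathrm{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\val{\mathrm{val}}

\title{Sharp Overhead for Feedback Communication over Individual Channels at Small Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lomnitz and Feder showed that feedback and common randomness allow communication within any gap $\delta>0$ of the empirical mutual information, with no channel model. The same holds for its Gaussian counterpart on real-valued channels, up to a fixed maximal rate. We find the smallest gap for block length $n$ and error probability $e^{-L}$, when $\log n\ll L\ll n$ and the probability allowed for their exceptional set of inputs vanishes but is at least $1/n$. For real-valued channels the gap is asymptotic to $\kappa(L/n)^{2/3}$, where $\kappa$ is the value of a variational problem and $1.19<\kappa<2.15$. The same law, with an explicit factor, holds for discrete channels with binary output. For larger output alphabets the gap is asymptotic to $\sqrt{2H_*L/n}$, where $H_*$ is the entropy of an optimally quantized input. For a fixed small error probability our upper and lower bounds agree up to a power of $\log n$.
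\end{abstract}

\section{Introduction}
Communication without a channel model was studied by Lomnitz and Feder \cite{LF09,LF11}, following work of Shayevitz and Feder \cite{SF} and Eswaran et al.\ \cite{ESSG} on individual noise and state sequences. In an \emph{individual channel} the input $\vr x$ has a prescribed distribution, the output $\vr y$ is arbitrary, and the rate is compared with a function $\Remp(\vr x,\vr y)$ of the two sequences. The main theorem of \cite{LF09} states that $\Remp-\delta$ is attainable for every $\delta>0$ once $n$ is large. Here $\Remp$ is the empirical mutual information for finite alphabets, and a function of the empirical correlation for real ones.

The same authors later treated multiple antennas \cite{MIMO} and general rate functions \cite{LF12}. The gap of the adaptive scheme in \cite{LF12} is in general $O(\sqrt{\log n/n})$, and that paper notes the lack of a tight lower bound. We know of no published scheme with a gap of smaller order for either rate function of \cite{LF09}.

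The following question shows where the gap comes from. Suppose that at an unknown moment the output may turn into noise that resembles a useful signal. How often should the receiver verify what it has decoded? Each verification costs about $L=\log(1/P_e)$ nats, and whatever was sent after the last one may be lost. Verifying every $K$ nats thus loses on the order of $nL/K+K$ nats, which suggests a total loss of order $\sqrt{nL}$.

For real-valued channels and for binary outputs this answer is too pessimistic. For small $P_e$ we show that the loss is of order $n^{1/3}L^{2/3}$, up to replacing $L$ by $L+O(\log n)$. When $\log n\ll L\ll n$ we also find the leading constant, for every pair of alphabets covered by \cite{LF09}. As in \cite{LF09}, the rate guarantee excludes a set of inputs of small probability, and is capped at a fixed level in the real-valued case.

\section{Overview of the main results}
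This section is informal. Precise statements and proofs follow it.

The scheme of \cite{LF09} sends a series of rateless blocks of equal size, a method which builds on \cite{Shulman,ESSG}. Its analysis rests on ``likely convexity'': for typical inputs, $\Remp$ is at most about the average of the block rates. We strengthen this by showing that $\phi(\Remp)$ is at most about the average of $\phi$ of the block rates, for a \emph{concave} function $\phi$. A channel that stops working therefore lowers the target $n\Remp$ below the information it has already carried. The difference can be risked on a larger block.

For real or binary outputs $\phi$ is strictly concave even at rate zero. After $g$ nats, and away from the end of the transmission, a system allowed to lose $r$ nats can then use a block of about $r+g^2/n$ nats. The number of blocks is of order $\int dg/(r+g^2/n)\asymp\sqrt{n/r}$, and solving $r=L\sqrt{n/r}$ gives $r=n^{1/3}L^{2/3}$. With three or more output letters one of them can act as an erasure. This forces $\phi$ to be linear up to the largest rate $H_*$ that the other letters can carry.

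For the lower bound we track the log likelihood ratio between the law of the output given the common randomness and its unconditional law. In any system this quantity must grow by about $L$ over each stretch that the receiver has to verify. Its accumulated value is subtracted from the information that can be decoded.

Several tools come from earlier work. The divergence $D(P\|Q\times P_Y)$ used below appears as a rate function in \cite{LF12}. Comparing a Hessian with the square of a gradient is the usual test for exp-concavity \cite{HAK}. The changes of measure follow the method of \cite{VH,PPV}, and a reduction of feedback coding to a binary test appears in \cite{BNRT}. Replacing the output by an imitation in mid-transmission is related to attacks on authentication systems \cite{BPDK}. For larger output alphabets, the worst-case block sizes decrease linearly, like the steps in variable jump searching \cite{Shn}.

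\section{Definition of the system and its overhead}
Logarithms are natural and rates are in nats. We distinguish three cases:
\begin{enumerate}
\item \emph{continuous:} $\X=\Y=\mathbb R$, and $Q=\mathcal N(0,1)$ (the power is immaterial, by scaling);
\item \emph{binary output:} $\X$ is finite and $|\Y|=2$;
\item \emph{larger output:} $\X$ is finite and $3\le|\Y|<\infty$.
\end{enumerate}
In case 1, $\Remp=-\frac12\log(1-\hat\rho^2)$ with $\hat\rho=\vr x^T\vr y/(\|\vr x\|\|\vr y\|)$, and $\hat\rho=0$ if either vector vanishes. A rate limit $\bar R>0$ is fixed. In cases 2 and 3, $|\X|\ge2$, the prior $Q$ is positive on every letter, and $\Remp$ is the empirical mutual information $\hat I(\vr x;\vr y)$. There we take $\bar R=\log|\X|$, which imposes no limit.

The message $\vr w$ is an infinite sequence of bits, and $S$ is the common randomness. The input $x_k$ depends on $\vr w$, $S$ and the past feedback, which is a function of $S$ and $\vr y^{k-1}$. From $(\vr y,S)$ the decoder produces a rate $R$ and an estimate of the first $\lceil nR/\log2\rceil$ bits. The requirements of \cite[Theorem 1]{LF09} are that, for every message and every fixed $\vr y$:
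\begin{itemize}
\item[(i)] the input has distribution $Q^n$;
\item[(ii)] the error probability conditioned on $\vr x$ is at most $P_e$;
\item[(iii)] $R\ge\min[\Remp(\vr x,\vr y)-\delta,\bar R]$ whenever $\vr x\notin J$.
\end{itemize}
Here $J\subset\X^n$ is a single set with $Q^n(J)\le P_A$. The \emph{overhead} $\delta^*=\delta^*(n,P_e,P_A)$ is the infimum of $\delta$ over all such systems, with any feedback alphabet. The theorem of \cite{LF09} says that $\limsup_n\delta^*\le0$ for fixed $P_e$ and $P_A$.

\section{Statement of the main result}
We need three constants. Put $\sigma^2=1/2$ in case 1. In cases 2 and 3, respectively, put
\begin{equation}
\sigma^2=\max_{P\ne Q}\frac{D(P\|Q)^2}{\chi^2(P\|Q)},\qquad
H_*=\max_{F:\X\to\{1,\dots,|\Y|-1\}}H(F(X)),\quad X\sim Q.
\end{equation}
The first maximum is attained, since $D\le\chi^2$ makes the ratio vanish as $P\to Q$.

For a continuous function $z$ on an interval $[0,\mu_*]$ let
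\begin{equation}\label{eq:val}
\val(z)=\inf_{k>0}\ \sup_{0\le\mu\le\mu_*}\Big\{k(\mu)+\int_0^\mu\frac1k-z(\mu)\Big\},
\end{equation}
where $k$ ranges over positive measurable functions. A \emph{profile} is a positive step function $v$ on some interval $[0,\mu_*]$ with $\int_0^{\mu_*}1/v\le1$. Define
\begin{equation}\label{eq:kappa}
z_v(\mu)=\int_0^\mu v-\mu^2,\qquad \kappa=\sup_v\val(z_v).
\end{equation}
In suitable units, $\mu$ is the information carried so far, $v$ is the current rate, $k$ is the block size, and $z_v$ is the gain from convexity. Finally let
\begin{equation}
\Delta(\lambda)=\begin{cases}
\kappa\,(2\sigma^2)^{1/3}(\lambda/n)^{2/3}&\text{in cases 1 and 2,}\\
\sqrt{2H_*\lambda/n}&\text{in case 3.}\end{cases}
\end{equation}

\begin{theorem}\label{thm}
Fix the alphabets, $Q$, $\bar R$ and $\gamma\in(0,1)$. There are constants $c_0,C_0>0$ such that whenever $1/n\le P_A\le c_0$ and $e^{-c_0n}\le P_e\le c_0$,
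\begin{equation}\label{eq:main}
(1-\gamma)\,\Delta(L)\ \le\ \delta^*\ \le\ (1+\gamma)\,\Delta(L+C_0\log n),\qquad L=\log\frac1{P_e}.
\end{equation}
The upper bound is attained with one bit of feedback per channel use. Moreover $\frac34\,2^{2/3}\le\kappa\le\pi^{2/3}$.
\end{theorem}

In particular,
\[
\delta^*/\Delta(L)\to1\qquad\text{if}\quad L/\log n\to\infty,\quad L/n\to0,\quad 1/n\le P_A\to0 .
\]
If $P_e$ is a fixed negative power of $n$, the bounds in (\ref{eq:main}) have the same order. If $P_e$ and $P_A$ are fixed and small, then in cases 1 and 2 the overhead lies between constant multiples of $n^{-2/3}$ and $(\log n/n)^{2/3}$. By monotonicity, this last upper bound holds for all fixed $P_e,P_A>0$.

From here on, constants may depend on the alphabets, $Q$, $\bar R$, $\gamma$ and parameters chosen from these. They never depend on $n$, $P_e$, $P_A$ or the sequences.

\section{The rate adaptive scheme}
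For sequences of length $m$ define the metric $\Gamma=(m-1)\Remp$ in case 1, and $\Gamma=m\Remp$ otherwise. We set $\Gamma=0$ for $m=0$, and in case 1 also for $m=1$. For fixed $\vr y$, $\vr X\sim Q^m$ and $T>0$, the bounds of \cite[Section VI]{LF09}, proved in \cite{LF11}, read
\begin{equation}\label{eq:tail}
\Pr\{\Gamma(\vr X,\vr y)\ge T\}\le\begin{cases}2e^{-T}&\text{in case 1,}\\(m+1)^{|\X||\Y|}e^{-T}&\text{otherwise.}\end{cases}
\end{equation}
Choose $C_2$ so that the right side is at most $n^{C_2-2}e^{-T}$ for all $m\le n$ and $n\ge2$.

The set $J$ consists of the inputs that are atypical on some interval. In case 1, an interval of length $m$ is atypical if its energy differs from $m$ by more than $C_J(\sqrt{m\log n}+\log n)$. In cases 2 and 3, it is atypical if the count of some letter $x$ differs from $mQ(x)$ by more than $C_J\sqrt{m\log n}$. The Bernstein and Hoeffding inequalities and a union bound give $Q^n(J)\le1/n$ for a large enough constant $C_J$.

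Write $R_0=\bar R+1$ and $R'=\min(\Remp,R_0)$. The block sizes are computed from the function supplied by the next lemma.

\begin{lemma}[Likely strong convexity]\label{lem:cvx}
In cases 1 and 2 fix $0<a<1/(2\sigma^2)$. In every case, for each small enough $\iota>0$ there are a constant $C_1$ and a concave $C^2$ function $\phi$ on $[0,\infty)$, with $\phi(0)=0$ and $\frac12\le\phi'\le1$, such that:
\begin{itemize}
\item In cases 1 and 2, $\phi(u)=u-au^2$ on $[0,\iota]$, and $\phi''<0$ everywhere.
\item In case 3, $\phi(u)=u$ on $[0,H_*+\iota]$, $\phi''<0$ beyond this interval, and $\phi'\ge1-\iota$.
\item Let $\vr x\notin J$ and let $\vr y$ be arbitrary. Split $\{1,\dots,n\}$ into intervals of lengths $m_1,\dots,m_B$. If interval $j$ without its last symbol has $\Gamma\le T_j$ for every $j$, then
\begin{equation}\label{eq:cvx}
n\phi(R')\le\sum_{j=1}^Bm_j\phi(T_j/m_j)+C_1B\log n .
\end{equation}
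\end{itemize}
\end{lemma}

Put $C_0=C_2+2C_1+1$ and $\lambda=L+C_0\log n$. The scheme is allowed to lose $r$ nats, where
\begin{equation}\label{eq:r}
r=c\,(n\lambda^2/a)^{1/3},\ \ c>\kappa\quad\text{(cases 1, 2)};\qquad
r=c\sqrt{n\lambda},\ \ c>\sqrt{2H_*}\quad\text{(case 3)}.
\end{equation}
The codebook has $n$ columns and countably many rows, with entries drawn i.i.d.\ from $Q$. Suppose $b\ge0$ blocks have been completed, with durations $m_1,\dots,m_b$. The system proceeds as follows.
\begin{enumerate}
\item Both sides compute
\begin{equation}\label{eq:rule}
g_b=r+\sum_{j\le b}(T_j-\lambda),\qquad
T_{b+1}=n\phi(g_b/n)-\sum_{j\le b}m_j\phi(T_j/m_j).
\end{equation}
\item If $g_b\ge nR_0$, no further block is started, and the encoder fills the remaining time from the first row.
\item Otherwise the next $K_{b+1}=\lfloor(T_{b+1}-L-C_2\log n)/\log2\rfloor$ message bits select one of the first $2^{K_{b+1}}$ rows. At time $k$ the encoder sends the entry of this row in column $k$.
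\item As soon as one of these rows has $\Gamma\ge T_{b+1}$ over the current block, the decoder selects such a row and ends the block through the feedback link.
\end{enumerate}
At time $n$ the decoder outputs the bits of the completed blocks. The thresholds depend only on the durations, so the two sides agree on them even after a decoding error.

\section{Proof of the main result}
We first bound $\kappa$ and prove Lemma~\ref{lem:cvx}. We then show that the thresholds (\ref{eq:rule}) stay large, and deduce the upper bound. The lower bound comes last.

\subsection{Bounds on the constant}
If $k+\int_0^\mu1/k\le A$ on $[0,\mu_*]$, then $G(\mu)=\int_0^\mu1/k$ satisfies $(A-G)G'\ge1$ almost everywhere. Integration gives $A^2/2\ge\mu_*$. Hence
\begin{equation}\label{eq:vallow}
\val(z)\ge\sqrt{2\mu_*}-\max z .
\end{equation}
The constant profile $v=\mu_*=2^{1/3}$ has $\max z_v=v^2/4$, so $\kappa\ge\frac342^{2/3}$.

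For the upper bound, parametrize a profile by $t=\int_0^\mu1/v\le1$ and put $\bar v=\mu/t$. Differentiation shows that
$z_v=\int_0^t(v-\bar v)^2dt'+\bar v^2t(1-t)$.
For $\eta>0$ take $h(t)=(2\arccos\sqrt t+\eta)^{2/3}$ and $k=h+\bar v^2t(1-t)$. The expression in braces in (\ref{eq:val}) becomes
\[
h(t)+\int_0^t\Big[\frac vk-(v-\bar v)^2\Big]dt'.
\]
Since $h^{3/2}\ge\sin(2\arccos\sqrt t)=2\sqrt{t(1-t)}$, the integrand is at most
\[
\frac{\bar v}k+\frac1{4k^2}\le\frac{1/2+1/8}{\sqrt{ht(1-t)}}\le\frac{2/3}{\sqrt{ht(1-t)}}=-h'(t).
\]
Thus $\val(z_v)\le h(0)=(\pi+\eta)^{2/3}$, and $\kappa\le\pi^{2/3}$.

\subsection{Proof of Lemma \ref{lem:cvx}}
We define $\phi$ by $\phi(0)=0$, $\phi'(0)=1$ and a continuous second derivative, using a small $\epsilon>0$ chosen below.
\begin{itemize}
\item In cases 1 and 2, take $0<-\phi''\le2a$, with equality to $2a$ on $[0,\iota]$, with $-\phi''\le\epsilon$ on $[2\iota,\infty)$, and with total integral at most $5a\iota$.
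\item In case 3, take $\phi''=0$ on $[0,H_*+\iota]$ and $0<-\phi''\le\epsilon$ beyond it, with total integral at most $\iota$.
\end{itemize}
It remains to prove (\ref{eq:cvx}).

\emph{Case 1.} Let $E_j$ be the energy of $\vr x$ on interval $j$, and let $Z_j=\min_\alpha\sum_i(x_i-\alpha y_i)^2$, summed over that interval. Then
\begin{equation}\label{eq:resid}
\sum_jZ_j\le(1-\hat\rho^2)\|\vr x\|^2\le e^{-2R'}\sum_jE_j .
\end{equation}
Since $\vr x\notin J$, every $x_i^2$ is $O(\log n)$. For $m_j\ge3$ the hypothesis on $\Gamma$ gives $Z_j\ge(E_j-O(\log n))e^{-2T_j/(m_j-2)}$. Also $e^{-2T_j/(m_j-2)}\ge e^{-2T_j/m_j}-2/(m_j-2)$, because $e^{-u}-e^{-u(1+s)}\le sue^{-u}\le s$ for $u,s\ge0$. Therefore
\[
Z_j\ge E_je^{-2T_j/m_j}-O(\log n),
\]
and this is trivially true for $m_j\le2$ as well.

Put $\zeta_j=e^{2R'-2T_j/m_j}\in(0,e^{2R'}]$. By (\ref{eq:resid}), $\sum_jE_j(\zeta_j-1)\le O(B\log n)$. For any fixed $\eta>0$, typicality and $\zeta_j\le e^{2R_0}$ give $|E_j-m_j||\zeta_j-1|\le\eta m_j(\zeta_j-1)^2+O(\log n)$. Hence
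\begin{equation}\label{eq:zeta}
\sum_jm_j(\zeta_j-1)\le\eta\sum_jm_j(\zeta_j-1)^2+O(B\log n).
\end{equation}
The function $\zeta\mapsto\phi(R'-\frac12\log\zeta)$ has second derivative $(\phi''+2\phi')/(4\zeta^2)$. On $(0,e^{2R'}]$ this is at least $2\eta$, where we choose $\eta=(1-5a\iota-a)e^{-4R_0}/4$. This $\eta$ is positive for small $\iota$, since $a<1$. Expanding at $\zeta=1$,
\[
\phi(T_j/m_j)\ge\phi(R')-\tfrac12\phi'(R')(\zeta_j-1)+\eta(\zeta_j-1)^2 .
\]
Multiply by $m_j$, sum over $j$ and apply (\ref{eq:zeta}) to obtain (\ref{eq:cvx}).

\emph{Cases 2 and 3.} In this part $\E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm under $Q$. For a joint distribution $P$ put
\[
\pi_y(x)=\frac{P(x,y)}{Q(x)},\quad \alpha_y=\E\pi_y,\quad f_y=\frac{\pi_y}{\alpha_y},\quad p=\sum_y\pi_y,\quad D_y=\E f_y\log f_y .
\]
The function $\Psi_0(P)=\sum_y\alpha_yD_y=D(P\|Q\times P_Y)=I(P)+D(P_X\|Q)$ is continuous, convex and bounded. Let
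\[
\Psi=\Psi_0+A\|p-1\|^2,\qquad \mathcal P=\{P:\max_x|p(x)-1|\le\xi\}.
\]
We claim that $\phi\circ\Psi$ is convex on $\mathcal P$ for suitable $A$, $\xi$ and $\epsilon$.

By continuity it suffices to consider segments of strictly positive $P$. Write the derivative along such a segment as $\dot\pi_y=\dot\alpha_yf_y+e_y$, so that $\E e_y=0$ and $\sum_y\dot\alpha_y=0$. Then
\[
\dot\Psi=\sum_y\dot\alpha_yD_y+\sum_y\E[e_y\log f_y]+2A\,\E[(p-1)\dot p],\qquad
\ddot\Psi=\sum_y\E\frac{e_y^2}{\pi_y}+2A\|\dot p\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_y\dot\alpha_yf_y\Big\|\le\Big\|\sum_ye_y\Big\|+\|\dot p\|\le\big(\sqrt{\max p}+(2A)^{-1/2}\big)\ddot\Psi^{1/2}.
\]
Suppose $\tau=\tau(P)$ satisfies $|\sum_y\dot\alpha_yD_y|\le\tau\|\sum_y\dot\alpha_yf_y\|$ in all directions. Applying Cauchy--Schwarz to the other two terms of $\dot\Psi$ gives $|\dot\Psi|\le G\ddot\Psi^{1/2}$, where
\[
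G=\tau\big(\sqrt{\max p}+(2A)^{-1/2}\big)+\Big(\sum_y\alpha_y\E f_y\log^2f_y\Big)^{1/2}+\sqrt{2\Psi}.
\]
The last two terms extend continuously to all $P$. The second derivative of $\phi\circ\Psi$ is at least $(\phi'+\phi''G^2)\ddot\Psi$, so we need
\begin{equation}\label{eq:need}
\phi'(\Psi)+\phi''(\Psi)G^2\ge0 .
\end{equation}

In case 2 take $\xi=1/2$ and $\Y=\{0,1\}$. Let $\sigma(p)$ be the maximum of $\E[f\log(f/p)]/\|f-p\|$ over $f\ge0$ with $\E f=1$, the ratio being $0$ at $f=p$. The numerator lies between $0$ and $2\|f-p\|^2$. So the ratio is jointly continuous, $\sigma(p)$ is continuous, and $\sigma(1)=\sigma$. Now
\[
D_1-D_0=\E f_1\log\frac{f_1}p-\E f_0\log\frac{f_0}p+\E[(f_1-f_0)\log p].
\]
Since $p$ lies on the segment from $f_0$ to $f_1$, both divergences lie in $[0,\sigma(p)\|f_1-f_0\|]$. We may therefore take $\tau=\sigma(p)+\|\log p\|$.

With this choice $G$ is continuous on the compact set $\mathcal P$, and equals $\sigma(1+(2A)^{-1/2})$ where $\Psi=0$. Choose $A$ so that $2aG^2<1$ there. For small $\iota$, compactness gives $2aG^2\le1-5a\iota$ on $\{\Psi\le2\iota\}$, which proves (\ref{eq:need}) on that set. Elsewhere (\ref{eq:need}) holds once $\epsilon\le1/(2\max G^2)$.

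In case 3 take $A=1$. We first show that $\Psi\le H_*$ if $p=1$ and the $\pi_y$ are linearly dependent. Here $\pi$ is a channel, and $\Psi$ is its mutual information under $Q$. If some $\pi_y$ vanishes, the channel is a mixture of deterministic maps into $|\Y|-1$ letters, and convexity gives the bound. Otherwise let $\sum_yc_y\pi_y=0$, where the $c_y$ necessarily take both signs. The functions $(1+sc_y)\pi_y$ form a channel for $s$ in a compact interval around $0$. Its mutual information $\sum_y(1+sc_y)\alpha_yD_y$ is affine in $s$, and at each endpoint an output letter vanishes. The bound follows again.

The set where $\Psi\ge H_*+\iota$ and the $\pi_y$ are dependent is thus compact and disjoint from $\{p=1\}$. Choose $\xi\le1/2$ so small that it is disjoint from $\mathcal P$. On the compact set $\mathcal P\cap\{\Psi\ge H_*+\iota\}$ the $f_y$ are then continuous and linearly independent, so $\tau$ and $G$ can be taken bounded. A small $\epsilon$ gives (\ref{eq:need}) on this set, and elsewhere $\phi''=0$. This proves the claim.

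Now delete the last symbol of each interval, and then delete every piece shorter than $C\log n$. For a large constant $C$, each remaining piece has joint type $P_j\in\mathcal P$, because $\vr x\notin J$. If its length is $m_j'$, then
\[
m_j'\Psi(P_j)\le m_j'I(P_j)+(1+A)m_j'\|p_j-1\|^2\le T_j+O(\log n).
\]
Only $O(B\log n)$ symbols were deleted, so (\ref{eq:cvx}) is trivial if nothing remains. Otherwise let $\bar P$ be the joint type of the $n'$ remaining symbols. Convexity and boundedness of $\Psi_0$ give $n\hat I\le n\Psi(\bar P)+O(n-n')$. Since $\Psi$ is bounded and $0\le\phi'\le1$, the claim yields
\[
n\phi(\hat I)\le n'\phi(\Psi(\bar P))+O(B\log n)\le\sum_jm_j'\phi(T_j/m_j')+O(B\log n).
\]
Finally, $m\phi(T/m)$ is nonnegative and nondecreasing in $m$, which gives (\ref{eq:cvx}).\qed

\subsection{The thresholds stay large}
\begin{lemma}\label{lem:pos}
Fix $c$ as in (\ref{eq:r}), and in case 3 take $\iota$ small enough. There is $\theta>0$ such that, if $n/\lambda$ is large enough, every threshold computed by (\ref{eq:rule}) is at least $\theta r\ge2\lambda$, whatever the block durations.
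\end{lemma}

\begin{proof}
Limits refer to $n/\lambda\to\infty$, so $\lambda=o(r)$ and $r=o(n)$. Fix $c'<c$ which still satisfies the strict inequality in (\ref{eq:r}). Put $r'=rc'/c$ and $\theta=(c-c')/(4c)$. In case 3 we require $(1-\iota)c'^2/2>H_*+2\iota$.

After $b\ge1$ completed blocks write $t_b=\sum_{j\le b}m_j$, $s_b=\sum_{j\le b}T_j$, $u_b=T_b/m_b$ and $\bar u_b=g_b/t_b$. Let $s_0=0$. Define
\[
h_b=t_b\phi(\bar u_b)-\sum_{j\le b}m_j\phi(u_j),\qquad
d(u,w)=\phi(w)+\phi'(w)(u-w)-\phi(u)\ge0 .
\]
Concavity shows that $d(u,w)/u$ is nondecreasing in $u\ge w$, and that $d(u,w)$ is nondecreasing in $w\ge u$. Since $g_b-s_b=r-b\lambda$,
\begin{equation}\label{eq:h}
h_b=\sum_{j\le b}m_jd(u_j,\bar u_b)+\phi'(\bar u_b)(r-b\lambda).
\end{equation}

We have $T_1\ge r/2$, and $T_{b+1}\ge h_b$ because $t_b\le n$. It therefore suffices to prove $h_b\ge\theta r$ by induction on $b$. The induction hypothesis gives $T_j\ge\theta r\ge2\lambda$ for $j\le b$. Together with $T_j\le g_{j-1}$, this implies
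\begin{equation}\label{eq:growth}
g_{j-1}+T_j/2\le g_j\le2g_{j-1},\qquad s_j\le2g_j\qquad(j\le b).
\end{equation}
In cases 1 and 2 put $N=(n/\lambda)^{1/3}$, so that $r\asymp\lambda N$, and let $\nu_*=N^{-3/4}$. In case 3 let $\nu_*=H_*+2\iota$. Call block $b$ \emph{early} if $g_{b-1}\le n\nu_*$. The first block is early. For early blocks we prove the stronger bound $h_b\ge(r-r')/2=2\theta r$.

\emph{Early blocks, cases 1 and 2.} Let $\omega=N^{-1/8}\le\iota$, $v_j=\min(u_j,\omega)$ and $\tilde m_j=T_j/v_j$. By (\ref{eq:growth}), $s_b\le4n\nu_*$, and so
\[
\sum_{j\le b}\tilde m_j\le n+s_b/\omega\le n':=n(1+4N^{-5/8}).
\]
Let $v=v_j$ on $[s_{j-1},s_j)$. Continue $v$ beyond $s_b$ with the value $\bar v=s_b/\sum_j\tilde m_j$, up to the point $\mu_*=n'\bar v$, at which $\int_0^{\mu_*}1/v=n'$. Put $z(\mu)=a(\int_0^\mu v-\mu^2/n')$. Then
\begin{equation}\label{eq:zend}
z(\mu_*)=a\sum_{j\le b}\tilde m_j(v_j-\bar v)^2=a\min_w\sum_{j\le b}\tilde m_j(v_j-w)^2 .
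\end{equation}
Let $\lambda'=(1+a\omega)\lambda$ and $r_1=(n'\lambda'^2/a)^{1/3}$. Measure $k$ and $z$ in units of $r_1$, $\mu$ in units of $r_1^2/\lambda'$, and $v$ in units of $r_1^2/(\lambda'n')$. In these units $v$ is a profile and $z=z_v$. Since $\kappa r_1<r'$ for large $N$, there is $k>0$ with
\begin{equation}\label{eq:k}
k(\mu)+\lambda'\int_0^\mu\frac1k\le r'+z(\mu),\qquad0\le\mu\le\mu_* .
\end{equation}

We compare the thresholds with $k$. As $\phi(u)/u$ is nonincreasing, $m_j\phi(u_j)\le T_j(1-av_j)$. For $0\le j<b$ we have $g_j/n\le\nu_*\le\iota$, $g_j\le s_j+r$ and $s_j\le2n\nu_*$. Hence
\[
\frac{g_j^2}n-\frac{s_j^2}{n'}\le O\big(r\nu_*+r^2/n+n\nu_*^2N^{-5/8}\big)=o(r),
\]
the last term in parentheses being $\lambda N^{7/8}$. Substituting in (\ref{eq:rule}),
\begin{equation}\label{eq:Tlow}
T_{j+1}\ge r-j\lambda+z(s_j)-o(r)\ge r'-j\lambda+z(s_j).
\end{equation}
Suppose $\lambda'\int_0^{s_j}1/k\ge j\lambda$, which is true for $j=0$. Since $z'\le a\omega$, (\ref{eq:k}) and (\ref{eq:Tlow}) give $k\le(1+a\omega)T_{j+1}$ on $[s_j,s_{j+1}]$. This interval has length $T_{j+1}$, so it adds at least $\lambda$ to $\lambda'\int1/k$. Proceeding up to $j=b$ and using (\ref{eq:k}) at $\mu_*$, we get $b\lambda\le r'+z(\mu_*)$.

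The two monotonicity properties of $d$ give
$m_jd(u_j,w)\ge a\tilde m_j(v_j-\min(w,\omega))^2$ for every $w\ge0$. Indeed, for $w\le\omega$ we lower $u_j$ to $v_j$ in $T_jd(u_j,w)/u_j$. For $w>\omega\ge u_j$ we lower $w$ to $\omega$. In the remaining case the right side is zero. By (\ref{eq:h}) and (\ref{eq:zend}),
\[
h_b\ge z(\mu_*)+\phi'(\bar u_b)(r-b\lambda)\ge\phi'(\bar u_b)\big(z(\mu_*)+r-b\lambda\big)\ge(r-r')/2 .
\]

\emph{Early blocks, case 3.} Suppose $b\lambda>r'$, and let $q=\lfloor r'/\lambda\rfloor\le b-1$. By (\ref{eq:h}) and $T_1=r$, we have $T_{j+1}\ge(1-\iota)(q-j)\lambda$ for $0\le j<q$. Then
\[
g_{b-1}\ge g_q\ge(1-\iota)\lambda q^2/2=(1-o(1))(1-\iota)c'^2n/2>n\nu_*,
\]
so block $b$ is not early. Thus $b\lambda\le r'$ for early blocks, and (\ref{eq:h}) gives $h_b\ge(r-r')/2$.

\emph{Later blocks, all cases.} We show that $h$ loses only $o(r)$ after the last early block. Consider a block $j\le b$ which is not early, and put $\nu=g_{j-1}/n\in(\nu_*,R_0)$. Bounding $\phi(\bar u_{j-1})$ by the tangent at $\bar u_j$ gives
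\begin{equation}\label{eq:dh}
h_j-h_{j-1}\ge m_jd(u_j,\bar u_j)-\lambda\ge-\lambda .
\end{equation}
By the curvature of $\phi$ there is a constant $c_1>0$ such that $d(0,w)$ and $d(2w,w)$ are at least $c_1w^2$ for $w\in[\nu_*,4R_0]$. The derivative of $t\phi(g/t)$ in $t$ is $d(0,g/t)$, which is at least $d(0,g/n)$ for $t\le n$. Therefore
\begin{equation}\label{eq:cushion}
T_j\ge h_{j-1}+(n-t_{j-1})d(0,\nu)\ge\theta r+c_1\nu^2(n-t_{j-1}).
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $t_{j-1}\le n/2$, then (\ref{eq:growth}) and (\ref{eq:cushion}) give $1/g_{j-1}-1/g_j\ge c_1/(8n)$. Since $1/g_{j-1}<1/(n\nu_*)$, there are $O(1/\nu_*)$ such blocks.
\item If $t_{j-1}>n/2$, then $\nu\le\bar u_j\le4\nu$. If in addition $u_j\ge2\bar u_j$, then $m_jd(u_j,\bar u_j)\ge c_1T_j\bar u_j/2\ge c_1\theta r\nu_*/2\ge\lambda$. By (\ref{eq:dh}), $h$ does not decrease.
\item If $t_{j-1}>n/2$ and $u_j<2\bar u_j$, then (\ref{eq:cushion}) gives $m_j\ge T_j/(8\nu)\ge c_2\nu_*(r+n-t_{j-1})$ for a constant $c_2>0$. Each such block multiplies $r+n-t$ by at most $e^{-c_2\nu_*}$, so there are $O(\nu_*^{-1}\log(n/r))$ of them.
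\end{itemize}
The total decrease of $h$ is $O(\lambda\nu_*^{-1}\log(n/r))$. This is $O(\lambda N^{3/4}\log N)$ in cases 1 and 2, and $O(\lambda\log(n/\lambda))$ in case 3. Both are $o(r)$, so $h_b\ge2\theta r-o(r)\ge\theta r$.
\end{proof}

\subsection{Error probability and rate}
A small $c_0$ makes $n/\lambda$ large, so Lemma~\ref{lem:pos} applies and the scheme is well defined.

Fix $\vr w$ and $\vr y$. The row used at each time is determined by earlier columns. Hence $\vr x\sim Q^n$, and the array left after deleting the transmitted entry of each column is i.i.d.\ and independent of $\vr x$. During block $b$ the wrong codewords are rows of this array, selected on the basis of earlier columns. Apply (\ref{eq:tail}) with a union bound over these rows and over at most $n$ lengths. Given $\vr x$ and the past, block $b$ is decoded wrongly with probability at most $2^{K_b}n^{C_2-1}e^{-T_b}\le P_e/n$. There are at most $n$ blocks, so (i) and (ii) hold.

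Suppose $B$ blocks are completed. Since $K_b\log2\ge T_b-\lambda+2C_1\log n$,
\[
nR\ge g_B-r+2C_1B\log n .
\]
If $g_B\ge nR_0$, then $R\ge\bar R$. Otherwise the $n$ symbols are covered by these blocks and at most one unfinished block. In each of them the transmitted row was below the threshold before the last symbol, whether or not errors occurred. Thus for $\vr x\notin J$, Lemma~\ref{lem:cvx}, the bound $m\phi(T/m)\le T$ and $T_{B+1}\ge0$ give
\[
n\phi(R')\le\sum_{j\le B}m_j\phi(T_j/m_j)+T_{B+1}+C_1(B+1)\log n=n\phi(g_B/n)+C_1(B+1)\log n .
\]
As $\phi'\ge1/2$, it follows that $nR'\le g_B+2C_1(B+1)\log n\le nR+r+\lambda$. This proves (iii) with $\delta=(r+\lambda)/n\le1$.

Take $a$ close to $1/(2\sigma^2)$ and $c$ close to its limit in (\ref{eq:r}), and then take $c_0$ small. Since $\lambda=o(r)$, we obtain the upper bound in (\ref{eq:main}).

\subsection{The lower bound}
In this subsection $a=1/(2\sigma^2)$, and $c$ and $N$ have new meanings. Put $r_0=(nL^2/a)^{1/3}$ in cases 1 and 2, $r_0=\sqrt{nH_*L}$ in case 3, and $N=r_0/L$. A small $c_0$ makes both $L$ and $N$ as large as we wish.

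In cases 1 and 2 let $c=(1-\gamma)\kappa$, and fix a profile $v$ such that $z=z_v$ has $\val(z)>c$. In case 3 let $c=(1-\gamma)\sqrt2$, and take $v=1$ and $z=0$ on $[0,\mu_*]=[0,1]$. Then $\val(z)>c$ by (\ref{eq:vallow}). In each case $cr_0=(1-\gamma)n\Delta(L)$. We assume that a system has $n\delta\le cr_0$ and derive a contradiction.

Let the message bits be i.i.d.\ uniform, and run the system over a time-varying memoryless channel. Given $\vr w$, the joint density of $(S,\vr y)$ is that of $S$ multiplied by $\prod_iW_i(y_i|x_i)$. This factor depends on $S$ only through $\vr x$. Integrating over $S$ for fixed $\vr y$, we see from (i) that the pairs $(X_i,Y_i)$ are independent with laws $Q(x)W_i(y|x)$. In the same way (ii) bounds the error probability by $e^{-L}$.

\emph{Test channels.} We use a family $W_u$ in which $W_0$ always outputs $0$.
\begin{itemize}
\item Case 1: $Y=2uX+\sqrt{2u(1-2u)}\,Z$, with $Z\sim\mathcal N(0,1)$ independent of $X$, and $u$ small.
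\item Case 2: $W_u(1|x)=uP(x)/\big(Q(x)D(P\|Q)\big)$, where $P$ attains $\sigma^2$, and $u$ small.
\item Case 3: $Y=F(X)$ with probability $u/H_*$ and $Y=0$ otherwise, where $F$ attains $H_*$.
\end{itemize}
For $u>0$ let $V_u(x|y)$ be the reverse channel under $Q$, with $V_u(\cdot|0)=Q$ in case 3. Put $\jmath_u=\log(V_u/Q)$. In case 1,
\[
\jmath_u(x,y)=-\tfrac12\log(1-2u)+xy-\tfrac12y^2-\frac{u(x-y)^2}{1-2u}.
\]
In case 2, $\jmath_u(x,0)=O(u)$, and $\jmath_u(x,1)=\log(P(x)/Q(x))$ is bounded on the pairs that occur. In case 3, $\jmath_u(x,0)=0$ and $\jmath_u$ is again bounded on the pairs that occur.

It follows that under $W_{u'}$ the mean of $\jmath_u$ is affine in $u'$, and its second moment is $O(u+u')$. At $u'=u$ the mean is the mutual information $I(u)$. In case 3, $I(u)=u$. In cases 1 and 2,
\[
I(u)=u+au^2+O(u^3).
\]
For case 1 this is the expansion of $-\frac12\log(1-2u)$. For case 2, put $\alpha=u/D(P\|Q)$. The output $1$ contributes $u$, and the output $0$ contributes $\alpha^2\chi^2(P\|Q)/2+O(\alpha^3)$.

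Let $\mu(\cdot)$ be the inverse of $\mu\mapsto\int_0^\mu1/v$, and let $t(\mu)=\lfloor n\int_0^\mu1/v\rfloor$. At times $i\le t(\mu_*)$ we use $W_{u_i}$, where
\[
u_i=Nr_0\big[\mu(i/n)-\mu((i-1)/n)\big].
\]
In cases 1 and 2, $Nr_0/n=1/(aN)$, so $u_i=O(1/N)$. In case 3, $u_i=H_*$. From now on $\Pr$ and $\E$ refer to this channel.

Let $\imath_t=\sum_{i\le t}\jmath_{u_i}(X_i,Y_i)$. Let $\ell_t$ be the value of $nR$ that the decoder declares on the output $(\vr Y^t,0,\dots,0)$. It is a function of $(S,\vr Y^t)$. Put $\beta_1(\mu)=N\mu+\int_0^\mu v$ and $\beta_2(\mu)=N\mu+\mu^2$ in cases 1 and 2, and $\beta_1=\beta_2=N\mu$ in case 3. In all cases $\beta_1-\beta_2=z$.

\begin{lemma}\label{lem:conc}
For fixed $\eta>0$ and large $N$, uniformly in $\mu\in[0,\mu_*]$,
\[
\Pr\{\imath_{t(\mu)}>r_0(\beta_1(\mu)+\eta)\}=O(1/L),\qquad
\Pr\{\ell_{t(\mu)}<r_0(\beta_2(\mu)-c-\eta)\}\le P_A+O(1/L).
\]
\end{lemma}

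\begin{proof}
Let $t=t(\mu)$ and $\bar u=\frac1n\sum_{i\le t}u_i$, so that $n\bar u=Nr_0\mu+O(1)$. The case $t=0$ is trivial. In cases 1 and 2 we also have
\[
a\sum_{i\le t}u_i^2=r_0\int_0^\mu v+O(1),\qquad an\bar u^2=r_0\mu^2+O(1),\qquad n/N^3=aL .
\]
Thus in all cases $\E\imath_t=r_0\beta_1+O(L)$ and $nI(\bar u)=r_0\beta_2+O(L)$, where $L=r_0/N$. The variance of $\imath_t$ is $O(Nr_0)=O(r_0^2/L)$. Chebyshev's inequality proves the first bound.

For the second, use $W_0$ after time $t$. Replacing $V_{\bar u}$ by the maximum likelihood reverse channel gives
\[
\sum_{i\le n}\jmath_{\bar u}(X_i,Y_i)\le n\Remp+n\hat D .
\]
In the discrete cases $\hat D=D(\hat P_{\vr X}\|Q)$, and $\E[n\hat D]\le\E[n\chi^2(\hat P_{\vr X}\|Q)]=|\X|-1$. In case 1 the maximum is over the laws $\mathcal N(\alpha y,s^2)$, and $\hat D=(p-1-\log p)/2$ with $p=\|\vr X\|^2/n$. There $\E[n\hat D]\le\frac n2\log\E[1/p]=\frac n2\log\frac n{n-2}=O(1)$.

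By affinity, the sum on the left has mean $nI(\bar u)$. Its variance is $O(r_0^2/L)$. The inequalities of Chebyshev and Markov give $n\Remp\ge r_0(\beta_2-\eta)$ except with probability $O(1/L)$. Finally $r_0\beta_2\le n\bar R$, since $r_0\beta_2=O(n/N)$ in cases 1 and 2 and $r_0\beta_2\le nH_*$ in case 3. Now apply (iii).
\end{proof}

\emph{The cost of one verification.} Let $\mathbb M$ be the law under which $\vr w,S,Y_1,Y_2,\dots$ are independent, each with its marginal under $\Pr$. The density of $(\vr w,S,\vr Y^t)$ under $\Pr$ with respect to $\mathbb M$ is $e^{\imath_t}$. The density of $(S,\vr Y^t)$ is therefore
\[
e^{\Lambda_t}:=\int e^{\imath_t}\,d\vr w,\qquad\Lambda_0=0 .
\]

\begin{lemma}\label{lem:verify}
For $0\le s\le t\le t(\mu_*)$, every real $\bar\imath$ and every $\eta>0$,
\[
\Pr\{\ell_t>\bar\imath-\Lambda_s+L,\ \ \Lambda_t-\Lambda_s\le(1-\eta)L\}\le2\Pr\{\imath_s>\bar\imath\}+4e^{-\eta L}.
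\]
In addition, $\E(\Lambda_s-\Lambda_t)^+\le1$.
\end{lemma}

\begin{proof}
Define a second channel, with law $\tilde P$. It agrees with the test channel up to time $s$. At times $s<i\le t$ it draws $Y_i$ from the output marginal of $W_{u_i}$, independently of the input. After time $t$ it outputs $0$. Under $\tilde P$ the densities of $(\vr w,S,\vr Y^t)$ and $(S,\vr Y^t)$ are $e^{\imath_s}$ and $e^{\Lambda_s}$.

Given $(S,\vr Y^t)$, the messages that agree with the decoder's estimate have uniform measure at most $e^{-\ell_t}$. Hence
\[
\tilde P\{\text{no error},\ \ell_t>\imath_s-\Lambda_s+L\}\le\int e^{\ell_t+\Lambda_s-L}\,1\{\text{no error}\}\,d\mathbb M\le e^{-L}.
\]
Adding the error probability gives $\tilde P\{\ell_t>\imath_s-\Lambda_s+L\}\le2e^{-L}$.

Let $\mathcal G$ be the event that $\Pr\{\imath_s\le\bar\imath\mid S,\vr Y^s\}\ge1/2$. By Markov's inequality, $\Pr(\mathcal G^c)\le2\Pr\{\imath_s>\bar\imath\}$. The event $\mathcal A=\mathcal G\cap\{\ell_t>\bar\imath-\Lambda_s+L\}$ is determined by $(S,\vr Y^t)$. The law of $\vr w$ given $(S,\vr Y^t)$ under $\tilde P$ equals its law given $(S,\vr Y^s)$ under $\Pr$. Therefore
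\[
\tfrac12\tilde P(\mathcal A)\le\tilde P(\mathcal A\cap\{\imath_s\le\bar\imath\})\le2e^{-L}.
\]
The likelihood ratio of $\Pr$ to $\tilde P$ on $(S,\vr Y^t)$ is $e^{\Lambda_t-\Lambda_s}$. So $\Pr(\mathcal A\cap\{\Lambda_t-\Lambda_s\le(1-\eta)L\})\le4e^{-\eta L}$, which proves the first claim. The second follows from $x^+\le e^x$ and $\E e^{\Lambda_s-\Lambda_t}\le1$.
\end{proof}

\emph{Adding up the verifications.} Let $c_3=c+4+\max z$, and fix $0<\eta\le1/2$ with $c+(4+2c_3)\eta<\val(z)$. Starting from $\mu_0=0$, define
\[
k_j=c+4\eta+z(\mu_j)-(1-\eta)j/N,\qquad\mu_{j+1}=\mu_j+k_j/N,
\]
for as long as $k_j>0$ and $\mu_j\le\mu_*$. At all such steps $k_j\le c_3$ and $j\le2c_3N$.

This sequence cannot pass $\mu_*$. If it did, we could use the step function $k=k_j$ on $[\mu_j,\mu_{j+1})$ in (\ref{eq:val}). Each step adds $1/N$ to $\int1/k$ and $z$ is Lipschitz, so we would get $\val(z)\le c+(4+2c_3)\eta+O(1/N)$. This is false for large $N$. Hence the sequence stops at an index $B=O(N)$ with $\mu_B\le\mu_*$ and $k_B\le0$. Set $\mu_{B+1}=\mu_B$.

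Write $t_j=t(\mu_j)$, $\bar\imath_j=r_0(\beta_1(\mu_j)+\eta)$ and $\underline\ell_j=r_0(\beta_2(\mu_j)-c-\eta)$. For every $0\le j\le B$ we have $\beta_2(\mu_{j+1})\ge\beta_2(\mu_j)+k_j$. For $N>1/\eta$ this gives
\begin{equation}\label{eq:grid}
\bar\imath_j-\underline\ell_{j+1}+L\le(1-\eta)jL-2\eta r_0+L<(1-\eta)jL-\eta r_0 .
\end{equation}

Call $j$ \emph{bad} if $\ell_{t_{j+1}}<\underline\ell_{j+1}$, or if the event in Lemma~\ref{lem:verify} occurs with $(s,t,\bar\imath)=(t_j,t_{j+1},\bar\imath_j)$. By Lemmas~\ref{lem:conc} and~\ref{lem:verify}, each $j$ is bad with probability at most $P_A+O(1/L)$. Let
\[
\Xi_j=\sum_{i<j}\Big[L\cdot1\{i\text{ is bad}\}+(\Lambda_{t_i}-\Lambda_{t_{i+1}})^+\Big].
\]
Since $B=O(N)$ and $NL=r_0$, we have $\E\,\Xi_{B+1}=O\big(r_0(P_A+1/L)\big)$. For small $c_0$, Markov's inequality shows that with positive probability $\Xi_{B+1}\le\eta r_0$ and $B$ is not bad.

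On this event we prove by induction that $\Lambda_{t_j}\ge(1-\eta)jL-\Xi_j$. It is true for $j=0$. If $j$ is bad, the step follows from the definition of $\Xi$. If $j$ is not bad, then (\ref{eq:grid}) and the induction hypothesis give
\[
\ell_{t_{j+1}}\ge\underline\ell_{j+1}>\bar\imath_j-\Lambda_{t_j}+L .
\]
The event in Lemma~\ref{lem:verify} does not occur, so $\Lambda_{t_{j+1}}-\Lambda_{t_j}>(1-\eta)L$, which completes the step.

At $j=B$ this last inequality is impossible, because $t_{B+1}=t_B$. The contradiction proves the lower bound in (\ref{eq:main}), and completes the proof of Theorem~\ref{thm}.\qed

\section{Examples}
\subsection{One more output letter}
Let the input be a uniform bit. For $P=(\frac{1+s}2,\frac{1-s}2)$ we have $\chi^2(P\|Q)=s^2$, and $D(P\|Q)/s$ increases on $(0,1]$ by convexity. Hence $\sigma=\log2$. With three output letters $H_*=\log2$. When $\log n\ll L\ll n$ and $1/n\le P_A\to0$, Theorem~\ref{thm} gives
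\[
\delta^*\sim\kappa\,(2\log^22)^{1/3}(L/n)^{2/3}\quad(|\Y|=2),\qquad
\delta^*\sim\sqrt{2(\log2)L/n}\quad(|\Y|=3).
\]
The largest possible rate is one bit in both cases, but the overheads have different orders.

\subsection{Exponentially small error probability}
The best asymptotic error rates are among the open questions of \cite{LF09}. Theorem~\ref{thm} settles the first-order behavior for small exponents. Take $P_e=e^{-nE}$ and $P_A=1/n$. As $E\to0$, both the lower and the upper limit of $\delta^*$ in $n$ are asymptotic to $\kappa(2\sigma^2)^{1/3}E^{2/3}$ in cases 1 and 2, and to $\sqrt{2H_*E}$ in case 3.

\subsection{Systems without an exceptional set}
In \cite[Definition 6]{LF12} there is no set $J$, and a rate below the target counts as an error. Our lower bound used (iii) only in Lemma~\ref{lem:conc}, to bound the probability of such a shortfall. It therefore applies to those systems too, with $P_e$ in place of $P_A$. Our upper bound does use $J$.

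\section{Further study}
Several questions remain open.
\begin{itemize}
\item For fixed small $P_e$ in cases 1 and 2, our bounds differ by a factor of order $(\log n)^{2/3}$.
\item We have no closed form for the constant $\kappa$ in (\ref{eq:kappa}).
\item We do not know whether the same constants are attainable when $J$ is empty.
\item It would be of interest to extend Lemma~\ref{lem:cvx} to the rate functions with memory and with multiple antennas in \cite{MIMO,LF12}.
\end{itemize}

\end{document}
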